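\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\sP}{\mathsf P}
\newcommand{\sL}{\mathsf L}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{\bf When is a positive pair worth two labels?\\ Sharp smoothness thresholds in a latent class model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
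Contrastive learning replaces labels by pairs of related covariates. We compare the two kinds of data as statistical experiments. We work in a latent class model: the two covariates of a pair are independent given their classes, and the joint law $Q$ of the two classes is a known invertible matrix. The partition of $[0,1]^K$ into classes is unknown. So is the covariate density, which lies in an equicontinuous family bounded above and below. For $\alpha$-H\"older boundaries that stay inside the cube and separate classes along their whole length, we prove that $n$ unlabeled pairs can be converted into $2n$ independent labeled observations, with vanishing error in total variation, if and only if $\alpha>(K-1)/2$. The labels carry the same noise as the pairs and are determined up to the symmetries of $Q$. For noise-free pairs this is the exact threshold for asymptotic equivalence in Le Cam's sense. Below it, the number of labels lost is of order $n^{(K-1)/(\alpha+K-1)}$, up to a logarithm. If all entries of $Q$ are positive and $\alpha>K-1$, equivalence holds on the whole class of partitions studied by Waida and Kanamori. This second threshold cannot be lowered: for two classes, strong noise and $(K-1)/2<\alpha<K-1$, the $n$ pairs are strictly more informative than the $2n$ noisy labels on the first class of boundaries.
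\end{abstract}

\section{Introduction}

Let $\X=[0,1]^K$ be split into classes $\mathcal K_1,\dots,\mathcal K_k$ whose boundaries are graphs of $\alpha$-H\"older functions. Recovering such a partition from labeled observations is a classical problem. Under bounded label noise, the optimal error is of order $n^{-\alpha/(\alpha+K-1)}$ \citep{KT93,MT95,T04}.

Contrastive learning dispenses with labels. It uses \emph{positive pairs} $(X,X')$ of covariates that tend to belong to the same class. \citet{WK25} asked whether smooth boundaries can be learned from such data. Under bounded noise they reach the supervised rate up to a logarithm. Their estimator is a ReLU network restricted to a neighborhood of the true partition, so it depends on the unknown distribution.

A rate concerns one loss and ignores constants. It cannot tell whether a pair is worth one label or a thousandth of one, and it says nothing about tests or confidence sets. Behind such results lies the question of whether labels are needed at all. We take that question literally.

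\begin{question}\label{q:main}
Can unlabeled pairs be turned into a labeled sample so faithfully that an observer who knows the true distribution cannot tell it from a real one? If so, how many labels does one pair yield?
\end{question}

A positive answer lets every supervised procedure run on pairs with unchanged guarantees, for all bounded losses at once.

\paragraph{Pairwise data.}
We use the latent class model of \citet{Arora19} with disjoint classes \citep{ADK22}, and we allow pairs to cross the boundaries. The classes of $X$ and $X'$ are drawn from a symmetric matrix $Q$, and the covariates are independent given their classes. Pairs are \emph{clean} if $Q$ is diagonal. Clean pairs are also the ones used for the minimax lower bound of \citet{WK25}.

\paragraph{Problem setting.}
The matching labeled observation consists of $X$ and the class of $X'$. For clean pairs this is the true class of $X$. Otherwise it is the true class with class-conditional noise. The matrix $Q$ is known, while the partition and the covariate density are not. We measure the quality of a conversion by Le Cam's deficiency.

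\paragraph{Outline of the main results.}
Call the boundaries \emph{exposed} if each graph stays inside the cube and each of its two sides is a union of classes.

\begin{theorem}[Informal, see Theorems~\ref{thm:forward}--\ref{thm:noisy}]
Let $Q$ be known and invertible. Let the covariate density lie in an equicontinuous family bounded above and below. Identify labelings that differ by a symmetry of $Q$.
\begin{enumerate}
\item[(i)] For exposed boundaries, $n$ pairs can simulate $2n$ labeled observations if and only if $\alpha>(K-1)/2$. For every $\alpha$ they can simulate $(2-o(1))n$, and for no $\gamma>0$ can they simulate $(2+\gamma)n$.
\item[(ii)] For exposed boundaries and clean pairs, the two experiments are asymptotically equivalent if and only if $\alpha>(K-1)/2$.
\item[(iii)] If $Q$ has positive entries and $\alpha>K-1$, they are asymptotically equivalent, whether or not the boundaries are exposed. If $\alpha<K-1$, then for two classes and strong enough noise even $n^{1+c}$ labels cannot simulate $n$ pairs, for some $c>0$.
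\end{enumerate}
\end{theorem}

For positive $Q$ we also give a distribution-free version. It covers VC classes on any standard Borel space, and loses only slightly more than $\sqrt n$ observations (Theorem~\ref{thm:general}).

\paragraph{Proof method.}
A pilot estimate confines the boundaries to a band of mass about $\eps=n^{-\alpha/(\alpha+K-1)}$. A covariate in the band receives its label from its partner, unless the partner is also in the band. This happens for about $n\eps^2$ pairs, which suggests the threshold $n\eps^2\to0$, that is, $\alpha>K-1$.

The true threshold is lower, because these pairs can be thrown away. The band holds about $n\eps$ points, a number that fluctuates by $\sqrt{n\eps}$. The loss is therefore invisible when $n\eps^3\to0$. To show that no other conversion does better, we compute the information lost by a pair inside the band. It is proportional to the mutual information between the two classes of such a pair. We then compare this loss with the fluctuations of the information density.

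\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:outline} derives the upper bounds from five auxiliary statements. Sections~\ref{sec:disc}--\ref{sec:conc} contain discussion, related work and open problems. The auxiliary statements and the lower bounds are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $K\ge2$, $k\ge2$ and $[k]=\{1,\dots,k\}$. We put
\[
\rho=\frac{K-1}{\alpha},\qquad \eps_n=n^{-1/(1+\rho)},\qquad \bar\eps_n=\Big(\frac{\log n}{n}\Big)^{1/(1+\rho)}.
\]
The two thresholds above are $\rho=2$ and $\rho=1$. Constants depend only on the fixed quantities that define the model. All statements involving $o$, $O$, $O_P$ or ``with high probability'' (probability tending to one) are uniform in the unknown parameter. We write $\TV(P,P')=\sup_A|P(A)-P'(A)|$ and $H^2(\Lambda,\Lambda')=\int(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2$.

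\subsection{Smooth Boundaries}

Let $\mathcal C^\alpha_R$ be the H\"older ball of radius $R$ on $[0,1]^{K-1}$. Its norm is the sum of the uniform norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and the H\"older seminorms of the highest ones. Let $x_{\setminus j}$ denote $x$ without its $j$th coordinate.

\begin{definition}\label{def:smooth}
A classifier $g:\X\to[k]$ is \emph{smooth} if there are $h_1,\dots,h_E\in\mathcal C^\alpha_R$ and $j_1,\dots,j_E\in[K]$ such that $g(x)$ is determined by which of the sets
\[
\mathcal B_l=\{x\in\X: x_{j_l}<h_l(x_{\setminus j_l})\},\qquad l\in[E],
\]
contain $x$. It has \emph{exposed boundaries} if these can be chosen so that $\kappa\le h_l\le1-\kappa$ and each $\mathcal B_l$ is a union of classes $\mathcal K_a=g^{-1}(a)$.
\end{definition}

Smooth classifiers are the partitions of \citet[Definition~2.2]{WK25}, which come from \citet{IF22}. The classical boundary fragment, stacked layers, and crossing graphs with one class per cell have exposed boundaries, provided the graphs stay in $[\kappa,1-\kappa]$.

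\subsection{Comparison of Experiments}

Let $\mathsf E=(E_\vartheta)$ and $\mathsf E'=(E'_\vartheta)$ be experiments with the same parameter set. Their deficiency and their Le Cam distance are
\[
\delta(\mathsf E,\mathsf E')=\inf_{\mathsf K}\sup_\vartheta\TV(\mathsf KE_\vartheta,E'_\vartheta),\qquad
\Delta(\mathsf E,\mathsf E')=\max\{\delta(\mathsf E,\mathsf E'),\delta(\mathsf E',\mathsf E)\},
\]
where $\mathsf K$ ranges over Markov kernels that do not depend on $\vartheta$ \citep{LC86}. Thus $\delta(\mathsf E,\mathsf E')$ is the error in simulating $\mathsf E'$ from $\mathsf E$. For a loss with values in $[0,1]$, every risk function attainable in $\mathsf E'$ is attainable in $\mathsf E$ up to this error. We use three standard facts.
\begin{enumerate}
\item[(F1)] $\TV(P^{\otimes n},P'^{\otimes n})^2\le nH^2(P,P')$. Poisson processes with finite intensity measures $\Lambda,\Lambda'$ are within $H(\Lambda,\Lambda')$ in total variation \citep{R93}.
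\item[(F2)] $\TV(\mathrm{Bin}(n,t),\mathrm{Poi}(nt))\le t$ \citep{BH84}. Hence, if each of $n$ i.i.d.\ observations produces one point with probability $t$ and none otherwise, the resulting point process is within $t$ of the Poisson process with the same mean measure.
\item[(F3)] For a Poisson process $\Pi$ with intensity $\Lambda$ and a square-integrable functional $\phi$, we have $\operatorname{Var}\phi(\Pi)\le\int\E(\phi(\Pi+\delta_z)-\phi(\Pi))^2\Lambda(dz)$ \citep[Theorem~18.7]{LP17}.
\end{enumerate}

\section{Formalization and Main Results}\label{sec:main}

\subsection{Problem Setting}

Fix a symmetric, invertible $k\times k$ matrix $Q$ whose entries are nonnegative and sum to one. Define
\[
\pi_a=\sum_bQ_{ab},\qquad T_{ab}=\frac{Q_{ab}}{\pi_a},\qquad B_{ab}=\frac{Q_{ab}}{\pi_a\pi_b},\qquad \pi_{\min}=\min_a\pi_a>0.
\]
A parameter is a pair $\vartheta=(g,P_X)$ with $P_X(\mathcal K_a)=\pi_a$ for all $a$. We write $P_a=P_X(\cdot\mid\mathcal K_a)$. The laws of a positive pair $(X,X')$ and of a labeled observation $(X,Z)$ are
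\[
G_\vartheta(dx,dx')=B_{g(x)g(x')}P_X(dx)P_X(dx'),\qquad F_\vartheta(dx,\{b\})=T_{g(x)b}P_X(dx).
\]
Equivalently, $G_\vartheta=\sum_{a,b}Q_{ab}P_a\otimes P_b$, and $F_\vartheta$ is the law of $(X,g(X'))$.

\begin{definition}[Parameter sets]
Fix $E\ge k-1$, $R\ge1$, $0<\kappa<\pi_{\min}$, $\theta\ge1$ and a modulus of continuity $\omega$. The set $\Theta_\alpha$ consists of all parameters for which $g$ is smooth and $P_X$ has a density $p$ with modulus $\omega$ and $\theta^{-1}\le p\le\theta$. The subset where $g$ has exposed boundaries is $\Theta^\circ_\alpha$.
\end{definition}

\subsection{Key Notions}

Let $\Gamma$ be the group of permutations $\sigma$ of $[k]$ with $Q_{\sigma a,\sigma b}=Q_{ab}$ for all $a,b$, and put $\sigma\vartheta=(\sigma\circ g,P_X)$. Since $G_{\sigma\vartheta}=G_\vartheta$, pairs cannot resolve this ambiguity, so we build it into the labeled experiment. Note that $F_{\sigma\vartheta}$ is the law of $(X,\sigma Z)$.

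\begin{definition}[The two experiments]
The pair experiment $\sP_n$ has laws $G_\vartheta^{\otimes n}$. The labeled experiment $\sL_m$ has laws $|\Gamma|^{-1}\sum_{\sigma\in\Gamma}F_{\sigma\vartheta}^{\otimes m}$.
\end{definition}

If the proportions $\pi_a$ are distinct, then $\Gamma$ is trivial and $\sL_m$ is the ordinary supervised experiment.

\begin{definition}\label{def:nets}
A parameter set has \emph{nets of exponent} $\beta\in(0,1)$ if the following holds. From $s$ draws of $P_X$ one can compute a set $\mathcal H$ of classifiers such that $\log|\mathcal H|\le Cs^{1-\beta}$ and, with high probability, $\min_{f\in\mathcal H}P_X(f\ne g)\le Cs^{-\beta}$.
\end{definition}

The ball $\mathcal C_R^\alpha$ has a uniform $t$-net of log-cardinality $O(t^{-\rho})$, by the Kolmogorov--Tikhomirov bound. Hence $\Theta_\alpha$ has nets of exponent $1/(1+\rho)$.

For another example, let $g$ range over a countable family whose classes belong to a VC class, and let $P_X$ be arbitrary subject to $P_X(\mathcal K_a)=\pi_a$. Take one classifier for each labeling of the sample. By Sauer's lemma and the $\eps$-net theorem, this gives nets of every exponent $\beta<1$.

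\subsection{Main Theorems}

\begin{theorem}[From pairs to labels]\label{thm:forward}
For every $Q$ as above, the following hold on $\Theta^\circ_\alpha$.
\begin{enumerate}
\item[(i)] $\delta(\sP_n,\sL_{2n})\to0$ if and only if $\alpha>(K-1)/2$.
\item[(ii)] For every $\alpha>0$ there is $C$ such that $\delta(\sP_n,\sL_m)\to0$ whenever $m\le2n(1-C\bar\eps_n)$.
\item[(iii)] If $\alpha\le(K-1)/2$, there is $c>0$ such that $\liminf\delta(\sP_n,\sL_m)>0$ whenever $m\ge2n(1-c\eps_n)$. If $\alpha<(K-1)/2$, the limit is $1$.
\item[(iv)] For all $\alpha,\gamma>0$, we have $\delta(\sP_n,\sL_m)\to1$ whenever $m\ge(2+\gamma)n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Clean pairs]\label{thm:clean}
If $Q$ is diagonal, then $\delta(\sL_{2n},\sP_n)\to0$ on $\Theta_\alpha^\circ$ for every $\alpha>0$. Consequently, on $\Theta^\circ_\alpha$,
\[
\Delta(\sP_n,\sL_{2n})\to0\quad\Longleftrightarrow\quad\alpha>\frac{K-1}{2}.
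\]
\end{theorem}

For $k=2$ and $\lambda\in(0,1)$, let $Q_\lambda$ have diagonal entries $(1+\lambda)/4$ and off-diagonal entries $(1-\lambda)/4$. Small $\lambda$ means strong noise.

\begin{theorem}[Noisy pairs]\label{thm:noisy}
Suppose that all entries of $Q$ are positive.
\begin{enumerate}
\item[(i)] If $\alpha>K-1$, then $\Delta(\sP_n,\sL_{2n})\to0$ on $\Theta_\alpha$.
\item[(ii)] If $\alpha\le K-1$ and $m/n^{(1+\rho)/2}\to\infty$, then $\delta(\sL_m,\sP_n)\to0$ on $\Theta_\alpha$.
\item[(iii)] Let $\alpha<K-1$, $1\le\tau<(1+\rho)/2$ and $r=\lfloor\rho/(1+\rho-2\tau)\rfloor$. If $Q=Q_\lambda$ and $m=O(n^\tau)$, then already on $\Theta_\alpha^\circ$,
\[
\liminf\delta(\sL_m,\sP_n)\ge\tfrac12\lambda(1-r^2\lambda).
\]
\end{enumerate}
\end{theorem}

The last bound is positive for $\lambda<r^{-2}$. So in the worst case over positive $Q$, the exponent $(1+\rho)/2$ in part (ii) is exact.

\begin{theorem}[General classes]\label{thm:general}
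Suppose that all entries of $Q$ are positive. Let $\X$ be any standard Borel space. Let the parameter set be invariant under $\Gamma$ and have nets of exponent $\beta>1/2$. If $r_n\le n$ are integers with $r_n/\sqrt n\to\infty$, then
\[
\delta(\sP_n,\sL_{2n-r_n})\to0\qquad\text{and}\qquad\delta(\sL_{2n+r_n},\sP_n)\to0.
\]
\end{theorem}

\begin{remark}[Negative pairs]
The data of \citet{WK25} also contain negative pairs, which are two independent draws of $P_X$. Adjoining the same independent data to two experiments cannot increase a deficiency, so our upper bounds persist. Our lower bounds use a fixed $P_X$, under which negative pairs carry no information, so they persist too. If $B_{aa}>1>B_{ab}$ for $a\ne b$ and both kinds of pairs are equally likely, then our distributions belong to their class with noise exponent one, for suitable constants.
\end{remark}

\section{Proof Outline}\label{sec:outline}

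We first construct pilot estimates. We then convert the data with the pilots held fixed, and finally remove the dependence on the pilots.

\subsection{Pilot Estimates}

\begin{lemma}\label{lem:rough}
Suppose that the parameter set has nets of some exponent. From $s$ pairs one can compute a classifier $\tilde g$ such that $\min_{\sigma\in\Gamma}P_X(\tilde g\ne\sigma\circ g)\to0$ in probability as $s\to\infty$.
\end{lemma}

A \emph{scored sample} consists of i.i.d.\ copies of $(X,S)$, where $X\sim P_X$, the vector $S\in\mathbb R^k$ is bounded by a constant, and
\[
\sum_{a}\big|\E[S_a\mid X]-\one\{g(X)=a\}\big|\le\tfrac14 .
\]
A labeled observation $(X,Z)$ is scored by taking for $S$ the row of $T^{-1}$ with index $Z$. The left side is then zero.

A pair $(X,X')$ is scored by the row with index $\tilde g(X')$. The conditional law of $X'$ has density at most $\max B$ with respect to $P_X$, so the left side is $O(P_X(\tilde g\ne g))$. Pairs therefore give a scored sample as soon as an independent classifier $\tilde g$ with small error is available.

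A \emph{partial classifier} is a map $\hat g:\X\to[k]\cup\{*\}$. Its \emph{band} is $U=\{\hat g=*\}$, and it is \emph{correct} if $\hat g=g$ outside $U$.

\begin{lemma}\label{lem:pilot}
From a scored sample of size $s$ one can compute the following, with high probability:
\begin{enumerate}
\item[(a)] a classifier $\hat g$ with $P_X(\hat g\ne g)\le Cs^{-\beta}$, if there are nets of exponent $\beta$;
\item[(b)] a correct partial classifier with $P_X(U)\le C\bar\eps_s$, if $\vartheta\in\Theta^\circ_\alpha$.
\end{enumerate}
\end{lemma}

Call $\hat p$ \emph{accurate} if $\|\hat p/p-1\|_\infty$ is bounded by a known sequence tending to zero. On $\Theta_\alpha$, the histogram of $s$ covariates with $\lfloor s^{1/(2K)}\rfloor$ bins per axis is accurate with high probability. This follows from Hoeffding's inequality and the modulus $\omega$.

\subsection{Conversion with Fixed Pilots}

A \emph{pool} is a sample of i.i.d.\ draws from one law. The next lemma lets us enlarge a pool slightly. It is a form of sample amplification \citep{LC74,LZ07,AGHSV22}.

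\begin{lemma}\label{lem:pad}
Let $\chi^2(\hat\nu\|\nu)\le\eta$, and let $N,N',r$ be integers with $r\ge1$ and $2r\le N'\le N+r$. There is a kernel depending only on $(\hat\nu,N,N',r)$ that maps $\nu^{\otimes N}$ to within $2/r+r\sqrt{2\eta/N'}$ of $\nu^{\otimes N'}$.
\end{lemma}

We apply it with a known sequence $\eta=\eta_s\to0$ satisfying $\eta_s\ge1/s$, and with $r=\lceil\sqrt s\,\eta_s^{-1/4}\rceil$. This gives the following rule.
\begin{enumerate}
\item[(P)] Consider a bounded number of independent pools, and suppose that the law of each has an estimate with vanishing $\chi^2$-error. Demands of order $s$ that exceed the supplies by at most $O_P(\sqrt s)$ can be met with error $o(1)$.
\end{enumerate}

In the next two propositions the pilots are nonrandom and $\zeta=\zeta_s\to0$ is known. The kernels may use the pilots but not $\vartheta$. The errors are uniform over all pilots that satisfy the hypotheses. We drop the subscript $\vartheta$.

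\begin{proposition}\label{prop:band}
Let $\hat g$ be a correct partial classifier with $P_X(U)\le\zeta$, let $\hat p$ be accurate, and let $s\zeta\to\infty$. Then $G^{\otimes s}$ can be mapped to within $o(1)$ of $F^{\otimes m}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $s\zeta^3\to0$ and $m=2s+O(\sqrt s)$;
\item[(b)] $m=\lfloor2s(1-C_1\zeta)\rfloor$, where $C_1=2+1/\pi_{\min}$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:noisy}
Let $Q$ have positive entries, let $\hat g$ be a classifier with $P_X(\hat g\ne g)\le\zeta$, and suppose that $s\zeta^2\to0$ and $m\asymp s$. Then $G^{\otimes s}$ can be mapped to within $o(1)$ of $F^{\otimes m}$ if $(2s-m)/\sqrt s\to\infty$. The opposite conversion is possible if $(m-2s)/\sqrt s\to\infty$. Given an accurate $\hat p$, both conversions are possible when $m=2s+O(\sqrt s)$.
\end{proposition}

\subsection{Removing the Localization}

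We use the two-stage scheme of \citet{N96}, which spends no constant fraction of the data on the pilots.

\paragraph{From pairs to labels.}
Reserve $\lceil\sqrt n\rceil$ pairs. Use them to compute $\tilde g$ by Lemma~\ref{lem:rough} and, where needed, $\hat p$. Condition on these pairs and on the success of the estimates. Then $\tilde g$ is close to $\sigma\circ g$ for some $\sigma\in\Gamma$. Replacing $\vartheta$ by $\sigma\vartheta$ changes neither experiment, so we may assume that $\tilde g$ is close to $g$.

Split the other pairs into samples $D_1,D_2$ of size $s=n/2-O(\sqrt n)$. Score $D_1$ by $\tilde g$ and compute a pilot by Lemma~\ref{lem:pilot}. Use it to convert $D_2$ into a labeled sample $L_2$ of size $m'$. Whenever the pilot succeeds, the conditional law of $L_2$ given $D_1$ is within $o(1)$ of $F^{\otimes m'}$. Hence $(D_1,L_2)$ is within $o(1)$ of $G^{\otimes s}\otimes F^{\otimes m'}$.

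Now compute a new pilot from $L_2$ and use it to convert $D_1$ into $L_1$. By the same argument, $(L_1,L_2)$ is within $o(1)$ of $F^{\otimes2m'}$. Finally, apply a uniformly random element of $\Gamma$ to all labels. The result simulates $\sL_{2m'}$.

The upper bounds correspond to the following choices.
\begin{itemize}
\item For Theorem~\ref{thm:forward}(i), use Proposition~\ref{prop:band}(a) with $\zeta=C\bar\eps_n$ and $m'=n$. Here $n\bar\eps_n^3\to0$ because $\rho<2$.
\item Theorem~\ref{thm:forward}(ii) follows from (i) if $\rho<2$. If $\rho\ge2$, use Proposition~\ref{prop:band}(b). The reserve is negligible since $\sqrt n=o(n\bar\eps_n)$.
\item For Theorems~\ref{thm:noisy}(i) and~\ref{thm:general}, use Proposition~\ref{prop:noisy} with $\zeta=Cn^{-\beta}$, and with $m'=n$ and $m'=\lceil n-r_n/2\rceil$, respectively. On $\Theta_\alpha$, the condition $\beta>1/2$ is $\rho<1$.
\end{itemize}

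\paragraph{From labels to pairs.}
Since $G_{\sigma\vartheta}=G_\vartheta$, it suffices to map $F_\vartheta^{\otimes m}$ to $G_\vartheta^{\otimes n}$. For Theorems~\ref{thm:noisy}(i) and~\ref{thm:general}, exchange the roles of pairs and labels in the scheme above. The classifier $\tilde g$ is needed to score the simulated pairs. It now comes from $\lceil\sqrt n\rceil$ reserved labels, by Lemma~\ref{lem:pilot}(a).

For Theorem~\ref{thm:noisy}(ii), half of the labels give a pilot with $\zeta=C\eps_m$, and $n\zeta^2\to0$ by assumption. Apply Proposition~\ref{prop:noisy} with $s=n$ to $3n$ of the other labels.

For Theorem~\ref{thm:clean}, use $\lceil\sqrt n\rceil$ reserved labels to compute $\hat p$ and a correct partial classifier $\hat g$. The law with density proportional to $\hat p\one\{\hat g=a\}$ estimates $P_a$ with vanishing $\chi^2$-error. The other observations form pools from the laws $P_a$, of sizes $2n\pi_a+O_P(\sqrt n)$. Draw $n$ classes independently from $\pi$, and for each of them take two covariates from its pool. Rule (P) applies.

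The lower bounds are proved in Appendices~\ref{app:family}--\ref{app:low2}.

\section{Discussion}\label{sec:disc}

\paragraph{The regimes.}
Table~\ref{tab} summarizes the comparison. In the middle column, our conversion discards polynomially many pairs and still loses nothing.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & $\alpha\le\frac{K-1}2$ & $\frac{K-1}2<\alpha<K-1$ & $\alpha>K-1$\\
\midrule
Clean pairs & labels strictly better & equivalent & equivalent\\
$Q_\lambda$ with $\lambda<\lambda_0(\rho)$ & incomparable & pairs strictly better & equivalent\\
\bottomrule
\end{tabular}
\caption{$\sP_n$ against $\sL_{2n}$ on $\Theta^\circ_\alpha$. For $\rho>1$ one can take $\lambda_0(\rho)=\lfloor\rho/(\rho-1)\rfloor^{-2}$.}\label{tab}
\end{table}

The advantage of noisy pairs has a simple source. A pair compares two points near the boundary through one noisy channel, whereas two labels compare them through two. This advantage concerns a particular decision problem. We do not claim that pairs improve the rate of estimation.

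\paragraph{Consequences for risks.}
Let $\ell_n(\vartheta,\cdot)$ be any losses with values in $[0,1]$ such that $\ell_n(\sigma\vartheta,\cdot)=\ell_n(\vartheta,\cdot)$ for $\sigma\in\Gamma$. Let $R_n^{\rm pair}$ and $R^{\rm lab}_{n,m}$ be the minimax risks of $\ell_n$ under $G_\vartheta^{\otimes n}$ and $F_\vartheta^{\otimes m}$.

\begin{corollary}
On $\Theta^\circ_\alpha$ we have $R_n^{\rm pair}\le R^{\rm lab}_{n,m_n}+o(1)$, where $m_n=2n$ if $\alpha>(K-1)/2$ and $m_n=\lfloor2n(1-C\bar\eps_n)\rfloor$ otherwise. If $Q$ is diagonal, then also $R_n^{\rm pair}\ge R^{\rm lab}_{n,2n}-o(1)$. If $Q$ has positive entries and $\alpha>K-1$, then $R_n^{\rm pair}=R^{\rm lab}_{n,2n}+o(1)$ on $\Theta_\alpha$.
\end{corollary}

\begin{proof}
The risk of a rule in $\sL_m$ at $\vartheta$ is the average of its supervised risks at the parameters $\sigma\vartheta$. Conversely, $F_\vartheta^{\otimes m}$ simulates $\sL_m$ exactly. So $\sL_m$ has minimax risk $R^{\rm lab}_{n,m}$, and the theorems apply.
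\end{proof}

Sharp constants for truncated losses, the power of tests and the coverage of confidence sets therefore pass from labels to pairs. So does any high-probability guarantee for a supervised network classifier, such as that of \citet{KOK21}. The resulting procedures use only the data and the known constants of the model. If $\Gamma$ is trivial, they also recover the order of the classes, which is part of Question~1.1 of \citet{WK25}.

\paragraph{The role of the assumptions.}
Some knowledge of $Q$ is needed for a statement of this strength. Suppose that the laws $P_a$ were fixed and $\pi$ were free. Then $n$ clean pairs would give $n$ independent draws from $\pi$, against $2n$ for the labels. Equivalence would fail for a reason unrelated to the boundaries. The next example shows that exposure cannot be dropped from Theorem~\ref{thm:clean}.

\begin{example}
Let $k=2$, $Q=I/2$, $E\ge5$, and let $P_X$ be uniform. Cut $\X$ into $2n$ equal horizontal strips. Take the lower and upper halves as classes, and swap the classes of one lower strip and one upper strip, chosen uniformly at random. These parameters lie in $\Theta_\alpha$ for every $\alpha$. The task is to name a swapped strip. With $2n$ labels this succeeds with probability $1-e^{-2}+o(1)$.

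With $n$ pairs, the posterior is uniform on the swaps that are consistent with the data. Call a pair \emph{crossing} if it has one covariate in each half. Call a strip \emph{free} if it does not contain exactly one covariate of a noncrossing pair. Each half has $(e^{-1}+o_P(1))n$ free strips, and the number of crossing pairs is asymptotically $\mathrm{Poi}(2)$.

If no pair crosses, any two free strips from different halves are consistent, and every guess fails with probability $1-o(1)$. With probability $2e^{-3}+o(1)$, exactly one pair crosses and both of its strips are free. Each of these two strips is then the swapped one with posterior probability $1/2+o_P(1)$, and any other strip has posterior probability $o_P(1)$. Hence $\liminf\delta(\sP_n,\sL_{2n})\ge e^{-3}$ on $\Theta_\alpha$.
\end{example}

\section{Related Literature}

\subsection{Learning from Pairs}

Risk bounds for classifiers built on contrastive representations are given by \citet{Arora19}, \citet{TKH21} and \citet{HWGM21}, and more recently by \citet{LWYY26}. \citet{LYG25} compare self-supervised and supervised contrastive \emph{losses}. \citet{Bao22} recover a binary decision boundary, including its sign, from pairwise supervision. These works study particular objectives. We know of no earlier result that compares pairs and labels as experiments. The model of \citet{WK25} is broader than ours, since it allows general dependence within a pair and Tsybakov noise.

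Our pilots rest on known ideas. Lemma~\ref{lem:rough} minimizes a version of the spectral contrastive loss of \citet{HWGM21}. The observation that a rough classifier of one view gives noisy labels for the other is due to \citet{BM98}. Inverting $T$ is the usual correction for label noise \citep{NDRT13}. The estimators in Lemma~\ref{lem:pilot} are standard in set estimation \citep{KT93,T04}.

\subsection{Asymptotic Equivalence}

Equivalence with Gaussian white noise was proved for regression by \citet{BL96} and for density estimation by \citet{N96}. \citet{BZ98} showed that it fails at smoothness $1/2$. Our threshold, half the dimension of the boundary, has the same form, although our experiments are not Gaussian. The closest result for boundaries is that of \citet{MR13}, who relate regression with irregular errors to Poisson processes. Both of their experiments are supervised. \citet{vRW14} propose deficiency as a criterion for feature learning. \citet{AGHSV22} study the deficiency between samples of different sizes from one model. The list-decoding inequalities in Appendix~\ref{app:low1} follow the information-spectrum method of \citet{VH94}.

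\section{Conclusion}\label{sec:conc}

In the latent class model with known $Q$ and exposed boundaries, the answer to Question~\ref{q:main} is two labels per pair. The conversion is asymptotically lossless exactly when $\alpha>(K-1)/2$.

Several questions remain. We have not determined whether noisy pairs and labels are equivalent at $\alpha=K-1$, nor the exact threshold for each fixed noisy $Q$. A logarithmic gap separates parts (ii) and (iii) of Theorem~\ref{thm:forward}. Our pilots use exhaustive search, and we make no claim about computation. Finally, it is open what should replace the labeled experiment when $Q$ is unknown or when the two covariates are dependent given their classes.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:rough}}

Split the pairs into three equal parts. The first coordinates of the first part give a net $\mathcal H$. The first coordinates of the second part, taken two at a time, give draws from $P_X\otimes P_X$. Let $\tilde g$ minimize over $f\in\mathcal H$ the empirical version of
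\[
\E_{P_X\otimes P_X}B^2_{f(X)f(X')}-2\,\E_GB_{f(X)f(X')},
\]
where the third part is used for the second term. Up to an additive constant, this expression equals $\E_{P_X\otimes P_X}(B_{f(X)f(X')}-B_{g(X)g(X')})^2$.

Since $\log|\mathcal H|=o(s)$, Hoeffding's inequality and a union bound show that this squared distance tends to zero in probability at $f=\tilde g$. The matrix $B$ has finitely many entries. Hence, for some sequence $t\to0$ and with high probability,
\[
(P_X\otimes P_X)\big(B_{\tilde g(X)\tilde g(X')}\ne B_{g(X)g(X')}\big)\le t^2 .
\]

Call $(a,i)$ \emph{heavy} if $P_X(g=a,\tilde g=i)>t$. If $(a,i)$ and $(b,j)$ are heavy, then $B_{ab}=B_{ij}$. Once $t<\pi_{\min}/k$, we can choose for each $a$ a heavy pair $(a,\sigma a)$. Then $B_{\sigma a,\sigma b}=B_{ab}$ for all $a,b$.

The rows of $B$ are distinct, so $\sigma$ is a permutation. Both $\pi$ and $(\pi_{\sigma b})_b$ solve $Bv=\one$, so they are equal. Thus $\sigma\in\Gamma$. If $(a,i)$ is heavy, then $B_{i,\sigma b}=B_{ab}=B_{\sigma a,\sigma b}$ for all $b$, and so $i=\sigma a$. Therefore $P_X(\tilde g\ne\sigma\circ g)\le k^2t$. \qed

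\subsection{Proof of Lemma~\ref{lem:pilot}}

\paragraph{Part (a).}
Compute $\mathcal H$ from half of the sample. On the other half, maximize $\sum_iS_{i,f(X_i)}$ over $f\in\mathcal H$. Let $f_0\in\mathcal H$ have error at most $Cs^{-\beta}$, and let $f$ have error $t\ge C's^{-\beta}$.

Where $f(X)\ne g(X)$, we have $\E[S_{g(X)}-S_{f(X)}\mid X]\in[3/4,5/4]$, and the same holds for $f_0$. For large $C'$, the bounded variable $S_{f_0(X)}-S_{f(X)}$ therefore has mean at least $t/2$ and second moment $O(t)$. By Bernstein's inequality, $f$ scores at least as well as $f_0$ with probability at most $e^{-cst}$. A union bound over $\mathcal H$ finishes the proof for large $C'$.

\paragraph{Part (b).}
Choose $\ell$ with $1/\ell$ an integer and $\ell^{\alpha+K-1}\sim C_0\log s/s$, where $C_0$ is a large constant. Then $\ell^\alpha\asymp\bar\eps_s$. A \emph{slab} in direction $j$ is a set
\[
D=\{x: x_{\setminus j}\in I,\ \psi(x_{\setminus j})\le x_j\le\psi(x_{\setminus j})+\ell^\alpha\}
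\]
that is contained in $\X$. Here $I$ is a cube of the grid of mesh $\ell$, and $\psi$ is a polynomial of degree less than $\alpha$. Its coefficients at the center of $I$ are required to lie in $s^{-1}\mathbb Z\cap[-R-2,R+2]$. The number of slabs is polynomial in $s$, and each has mass at least $\ell^{\alpha+K-1}/\theta$.

For $A\subset[k]$, put $V=2\sum_{a\in A}S_a-1$. Then $\E[V\mid X]\ge1/2$ on $\{g\in A\}$, and $\E[V\mid X]\le-1/2$ elsewhere. Form the sums $\sum_iV_i\one_D(X_i)$ over the first half of the sample. By Bernstein's inequality and a union bound, for large $C_0$ the following holds with high probability for all $A$. The sum is positive for every slab inside $\{g\in A\}$, and negative for every slab inside its complement. Assume this from now on.

For each $(j,A)$, choose $\hat h_{j,A}\in\mathcal C^\alpha_R$ with values in $[\kappa,1-\kappa]$ such that all slabs in direction $j$ strictly below its graph have positive sums, and all those strictly above have negative sums. If there is no such function, take $1/2$. The choice depends on finitely many signs, so it is measurable.

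Suppose that $\{g\in A\}=\mathcal B_l$ and $j=j_l$. Then $h_l$ is a candidate, so no slab lies strictly between the graphs of $h_l$ and $\hat h_{j,A}$. We claim that
\begin{equation}\label{eq:sup}
\|\hat h_{j,A}-h_l\|_\infty\le C\ell^\alpha .
\end{equation}
Let $\phi=\pm(\hat h_{j,A}-h_l)$ take the value $t=\|\phi\|_\infty$ in the grid cube $I$. Take a cube $J\supset I$ of side $C_2\ell$ inside $[0,1]^{K-1}$. On $J$, the function $\phi$ is within $b=O((C_2\ell)^\alpha)$ of a Taylor polynomial, which is thus bounded by $t+b$. By Markov's inequality for polynomials, this polynomial oscillates by at most $(t+b)/4$ on $I$, provided that $C_2$ is a large enough constant. Hence $\phi\ge3t/4-3b$ on $I$.

If $t/\ell^\alpha$ exceeded a large constant, we could take the Taylor polynomial of the lower function on $I$, raise it by a constant multiple of $\ell^\alpha$, and round its coefficients. This would give a slab strictly between the two graphs. So \eqref{eq:sup} holds.

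Let $U_0$ be the union over all $(j,A)$ of the sets $\{|x_j-\hat h_{j,A}(x_{\setminus j})|\le C\ell^\alpha\}$. Its mass is $O(\ell^\alpha)$. Divide $\X\setminus U_0$ into cells according to the side of each graph $\hat h_{j,A}$. There are boundedly many cells. By exposure, every $\mathcal B_l$ has the form $\{g\in A\}$, so \eqref{eq:sup} shows that $g$ is constant on each cell.

Let $U$ be the union of $U_0$ and the cells of volume less than $\ell^\alpha$. On each other cell, let $\hat g$ be the index $a$ that maximizes the sum of $S_{i,a}$ over the points of the second half of the sample in that cell. Since $s\ell^\alpha\to\infty$, Bernstein's inequality shows that all these choices are right with high probability. \qed

\subsection{Proofs of Lemma~\ref{lem:pad} and Proposition~\ref{prop:band}}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
Fill the $N'$ positions independently. With probability $t=2r/N'$ use a draw from $\hat\nu$, and otherwise use the next element of the pool. The pool suffices if at least $r$ draws from $\hat\nu$ are used. By Chebyshev's inequality this fails with probability at most $2/r$.

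With an unlimited pool, the output has law $((1-t)\nu+t\hat\nu)^{\otimes N'}$. Its Kullback--Leibler divergence from $\nu^{\otimes N'}$ is at most $N't^2\eta$. Now apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Put $O=\X\setminus U$ and $u_a=P_a(U)\le\zeta/\pi_{\min}$. A sample from $F^{\otimes m}$ can be generated in three stages. First generate its points in $U\times[k]$, say $J$ of them. Then add $m-J$ independent draws from $F(\cdot\mid O\times[k])$. Finally, shuffle. We imitate each stage.

\emph{Step 1: estimating $u$.}
Given $\hat g(X')=b$, the event $X\in U$ has probability $(Tu)_b=O(\zeta)$. Estimate these probabilities by their empirical frequencies, apply $T^{-1}$, and clip to $[0,\zeta/\pi_{\min}]$. With $s'\to\infty$ pairs, this estimates $u$ with error $O_P(\sqrt{\zeta/s'})$.

In case (a), put $s_1=s$ and $t_b=1$. In case (b), set aside $\lceil s\zeta\rceil$ pairs to get an estimate $\tilde u=u+O_P(s^{-1/2})$. Let $s_1$ be the number of remaining pairs, and put
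\[
t_b=\frac{m}{2s_1(1-\tilde u_b)}.
\]
Since $s_1\ge s(1-2\zeta)$, the choice of $C_1$ gives $t_b\le1$. From now on we use only the $s_1$ remaining pairs.

\emph{Step 2: the points in the band.}
Consider a pair with one covariate $x\in U$ and the other in $\{\hat g=b\}$. It produces the labeled point $(x,b)$ with probability $t_b$. Other pairs produce nothing. Given $\tilde u$, the mean measure of the resulting points is
\[
2s_1t_b(1-u_b)\,F(dx,\{b\}),\qquad x\in U .
\]
The target process has mean measure $mF(dx,\{b\})$ on $U$. By (F2), both processes are within $2\zeta$ of Poisson processes.

In case (a), the ratio of the two mean measures is $1+O(\zeta+s^{-1/2})$. In case (b) it is $(1-u_b)/(1-\tilde u_b)=1+O_P(s^{-1/2})$. Their total mass is $O(s\zeta)$. The squared Hellinger distance between them is therefore $O(s\zeta^3+\zeta)$ in case (a) and $O_P(\zeta)$ in case (b).

By (F1), our points have the required law up to $o(1)$. In particular, their number is $J=mP_X(U)+O_P(\sqrt s)$.

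\emph{Step 3: the points outside the band.}
Let $\mathcal I$ record the pairs set aside, the value of $\hat g$ at every covariate, the positions of the covariates in $U$, and the coins of Step 2. The density $B_{g(x)g(x')}$ depends on a covariate in $O$ only through $\hat g$. Hence, given $\mathcal I$, the covariates with $\hat g=a$ form independent pools from the laws $\nu_a=P_a(\cdot\mid O)$. Their sizes are $2s_1\pi_a(1-u_a)+O_P(\sqrt s)$.

A draw from $F(\cdot\mid O\times[k])$ has class $a$ with probability $v_a\propto\pi_a(1-u_a)$. Given the class, its covariate has law $\nu_a$ and its label independently has law $T_{a\cdot}$.

Applying Step 1 to all $s_1$ pairs gives an $\mathcal I$-measurable estimate
\[
\hat v=v+O_P(\sqrt{\zeta/s})=v+o_P(s^{-1/2}).
\]
Draw $m-J$ classes independently from $\hat v$. By (F1), given $\mathcal I$ their law is within $o_P(1)$ of $v^{\otimes(m-J)}$. Draw the labels from $T$, and take the covariates from the pools.

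The demand on pool $a$ is $m\pi_a(1-u_a)+O_P(\sqrt s)$. It exceeds the supply by at most $O_P(\sqrt s)$, because $m\le2s_1+O(\sqrt s)$. The law with density proportional to $\hat p\one\{\hat g=a\}$ estimates $\nu_a$ with vanishing $\chi^2$-error, so rule (P) applies.

Thus, given $\mathcal I$, the new points are within $o_P(1)$ of $m-J$ independent draws from $F(\cdot\mid O\times[k])$. The output of Step 2 is $\mathcal I$-measurable. Merging and shuffling the two outputs gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noisy}}

Put $Q'_{ij}=F(\hat g(X)=i,\,Z=j)$, so that $|Q'_{ij}-Q_{ij}|\le\zeta$. Let $\nu_{ij}$ be the law of $X$ given this event. Its density with respect to $P_X$ is $T_{g(x)j}\one\{\hat g(x)=i\}/Q'_{ij}$.

We define two auxiliary laws. Both start by drawing a \emph{type} $(i,j)$ from $Q$. Then $F^\circ$ outputs $(X,j)$ with $X\sim\nu_{ij}$, and $G^\circ$ outputs a draw from $\nu_{ij}\otimes\nu_{ji}$. In both cases the type can be read off from the output.

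On type $(i,j)$ we have $dF^\circ/dF=Q_{ij}/Q'_{ij}=1+O(\zeta)$. Hence $H^2(F,F^\circ)=O(\zeta^2)$.

Next, let $\hat g(x)=i$, $\hat g(x')=j$, $g(x)=a$ and $g(x')=b$. The density of $G^\circ$ with respect to $P_X\otimes P_X$ at $(x,x')$ is
\[
\frac{Q_{ij}T_{aj}T_{bi}}{Q'_{ij}Q'_{ji}}=(1+O(\zeta))\,\frac{B_{aj}B_{ib}}{B_{ij}} .
\]
The last fraction equals $B_{ab}$ whenever $a=i$ or $b=j$. The set where both equalities fail has measure at most $\zeta^2$, and both densities are bounded on it. Hence $H^2(G,G^\circ)=O(\zeta^2)$. By (F1) and $s\zeta^2\to0$, we may replace $F$ and $G$ by $F^\circ$ and $G^\circ$.

Given the types, $m$ draws from $F^\circ$ form independent pools from the laws $\nu_{ij}$, of sizes $mQ_{ij}+O_P(\sqrt s)$. Likewise, $s$ draws from $G^\circ$ form independent pools of sizes $2sQ_{ij}+O_P(\sqrt s)$. Here pool $(i,j)$ collects the first coordinates of pairs of type $(i,j)$ and the second coordinates of pairs of type $(j,i)$.

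To simulate either sample from the other, draw fresh types from $Q$ and take the covariates from the pools. Under the first two conditions of the proposition, the supplies exceed the demands with high probability.

If $m=2s+O(\sqrt s)$, use rule (P). Estimate $\nu_{ij}$ by the law with density proportional to $\hat p\one\{\hat g=i\}$. Its density with respect to $\nu_{ij}$ is $(1+o(1))T_{ij}/T_{g(x)j}$. This is bounded, and it equals $1+o(1)$ outside a set of mass $O(\zeta)$. So the $\chi^2$-error vanishes. \qed

\subsection{A Family of Hard Partitions}\label{app:family}

If every principal $2\times2$ minor of $Q$ vanished, then $Q_{ab}=\sqrt{Q_{aa}Q_{bb}}$ and $Q$ would have rank one. So we may number the classes in such a way that $Q_{11}Q_{22}\ne Q_{12}^2$. Let $P_X$ be uniform.

Fix a smooth, nonzero $\varphi\ge0$ supported in $(0,1)^{K-1}$. For an even integer $M$, tile $[0,1]^{K-1}$ by cubes of side $1/M$. Place a translate of $c_0M^{-\alpha}\varphi(M\,\cdot)$ in each cube. These bumps have total integral $u=c_0M^{-\alpha}\int\varphi$.

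Group the cubes into $N=M^{K-1}/2\asymp u^{-\rho}$ couples, which we call \emph{sites}. Denote the two bumps at site $i$ by $\varphi_{i,1}$ and $\varphi_{i,-1}$. For $w\in\{\pm1\}^N$, put
\[
h_1=\pi_1-\frac u2+\sum_{i=1}^N\varphi_{i,w_i},\qquad h_l=\pi_1+\dots+\pi_l\quad(2\le l<k).
\]
Let class $a$ be the $a$th layer cut out by these graphs in direction $K$. It has volume $\pi_a$. For small $c_0$ and large $M$, all these parameters lie in $\Theta_\alpha^\circ$. We give $w$ the uniform prior.

Let $U$ be the union of the $2N$ regions between the level $\pi_1-u/2$ and the bumps raised from it. Region $(i,\xi)$ has volume $u/(2N)$. Its class is $a(\xi w_i)$, where $a(1)=1$ and $a(-1)=2$. Outside $U$, the classes do not depend on $w$.

On this family, the permutation $\sigma$ in $\sL_m$ can be recovered with high probability from the labels outside $U$, because the rows of $T$ are distinct. We may therefore ignore it. By the factorization criterion, the following \emph{reports} are sufficient for $w$.
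\begin{itemize}
\item A \emph{single report} $(i,\xi,b)$ comes from a covariate in region $(i,\xi)$ that has label $b$, or whose partner lies in $\mathcal K_b\setminus U$. The expected number of such reports is
\[
t_b\,\frac{u}{2N}\,B_{a(\xi w_i),b}.
\]
The rates are $t_b=m\pi_b$ in $\sL_m$, and $t_b=2n\pi_b-nu\one\{b\le2\}$ in $\sP_n$.
\item A \emph{double report} $(i,\xi,i',\xi')$ comes from a pair with both covariates in $U$. The expected number of such reports is $n(u/2N)^2B_{a(\xi w_i),a(\xi'w_{i'})}$.
\end{itemize}
An observation yields a report with probability at most $2u$. By (F2), we may treat the reports as a Poisson process at a cost of $O(u)$ in Le Cam distance.

The number of reports, their sites and their indices $b$ are independent of $w$. Given these and $w$, the signs of different reports are independent.

\subsection{The Lower Bounds in Theorem~\ref{thm:forward}}\label{app:low1}

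The ``only if'' part of (i) follows from (iii). The deficiency is nondecreasing in $m$. It therefore suffices to prove (iii) and (iv) for the smallest $m$ allowed, and then $m=O(n)$.

\paragraph{Step 1: the gap in mutual information.}
Let $\mathrm{Ent}$ denote Shannon entropy. Put $\bar B_b=(B_{1b}+B_{2b})/2$ and
\[
\iota_b=\bar B_b\Big\{\log2-\mathrm{Ent}\Big(\frac{B_{1b}}{2\bar B_b},\frac{B_{2b}}{2\bar B_b}\Big)\Big\},
\]
with $\iota_b=0$ if $\bar B_b=0$. At rate $t_b$ there are on average $t_bu\bar B_b$ single reports with index $b$. Each of them alone carries information $\iota_b/\bar B_b$ about $w$.

Suppose that we add single reports at rates $t_b'$ to a system of single reports. Let $\nu$ be the resulting mean number of reports per site. Then the mutual information with $w$ increases by an amount in the interval
\begin{equation}\label{eq:gain}
\Big[\,e^{-\nu}u\sum_bt'_b\iota_b,\ \ u\sum_bt_b'\iota_b\,\Big].
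\end{equation}
The upper bound holds because information is subadditive over observations that are independent given $w$. For the lower bound, note that information is additive over sites and that new reports never decrease it. A site has no old report and exactly one new report, with index $b$, with probability $e^{-\nu}t_b'u\bar B_b/N$. In that case it gains $\iota_b/\bar B_b$.

Let $\bar B=\frac14\sum_{a,b\le2}B_{ab}>0$, and let $(A,A')$ have law $B_{ab}/(4\bar B)$ on $\{1,2\}^2$. There are on average $nu^2\bar B$ double reports. Given $w$ and the sites, the two signs of such a report are a relabeling of $(A,A')$. By subadditivity, the double reports add at most $nu^2\iota_*$ to the information, where
\[
\iota_*=\bar B\{2\log2-\mathrm{Ent}(A,A')\}.
\]
Since $\bar B_b=2\bar B\,\Prob(A'=b)$ for $b\le2$, we have $\iota_1+\iota_2=2\bar B\{\log2-\mathrm{Ent}(A\mid A')\}$. The variables $A$ and $A'$ have the same law, and therefore
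\begin{equation}\label{eq:key}
\gamma_0:=\iota_1+\iota_2-\iota_*=\bar B\{\mathrm{Ent}(A')-\mathrm{Ent}(A\mid A')\}=\bar B\,I(A;A')>0 .
\end{equation}
The inequality is strict because $B_{11}B_{22}\ne B_{12}^2$.

Choose $\nu_0>0$ with $(1-e^{-\nu_0})(\iota_1+\iota_2)\le\gamma_0/2$. Let $M$ be the smallest even integer with $2nu/N\le\nu_0$. Then $u\asymp\eps_n$ and $N\asymp nu$.

Write $I_{\sP}$ and $I_m$ for the mutual informations in the Poisson versions of $\sP_n$ and $\sL_m$. Start from the single reports of $\sP_n$. Adding the double reports gives $\sP_n$. Adding instead single reports at rates $t_1'=t_2'=nu$ gives $\sL_{2n}$, which has $2nu/N$ reports per site on average. By \eqref{eq:gain} and \eqref{eq:key},
\[
I_{2n}-I_{\sP}\ge nu^2\{e^{-\nu_0}(\iota_1+\iota_2)-\iota_*\}\ge\gamma_0nu^2/2 .
\]

We have $\sum_b\pi_b\bar B_b=1$, so $0<\sum_b\pi_b\iota_b\le\log2$. Applying \eqref{eq:gain} once more, we find that $d:=I_m-I_{\sP}$ satisfies
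\begin{equation}\label{eq:gap}
d\ge\gamma_0nu^2/4\quad\text{if }m\ge2n(1-\gamma_0u/8),\qquad d\gtrsim nu\quad\text{if }m=\lceil(2+\gamma)n\rceil .
\end{equation}

\paragraph{Step 2: fluctuations.}
In either experiment, let $\Pi$ be the process of reports. Define the information density $Y=\log\{2^N\Prob(w\mid\Pi)\}$, evaluated at the true $w$. Its mean is the mutual information. We claim that
\begin{equation}\label{eq:var}
\operatorname{Var}Y\le V:=Cnu .
\end{equation}
Flipping $w_i$ together with all reported signs at site $i$ preserves the model. So the conditional law of $Y$ given $w$ does not depend on $w$, and we may apply (F3) given $w$.

The total intensity does not depend on $w$. The posterior is therefore proportional to $\prod_{z\in\Pi}L_z(w)$, where $L_z(w)$ is the entry of $B$ attached to the report $z$. Adding a report $z$ with $L_z(w)>0$ changes $Y$ by
\[
\log\frac{L_z(w)}{\sum_{w'}L_z(w')\Prob(w'\mid\Pi)} .
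\]
Let $q_z$ be the posterior probability of the true values of $w$ at the one or two sites of $z$. The denominator lies between $q_zL_z(w)$ and $\max B$. So the change is at most $C+\log(1/q_z)$ in absolute value.

These sites take at most four joint values. Hence $\E\log^2q_z\le4\sup_{0<q\le1}q\log^2q$ under the prior. By symmetry, the same bound holds given $w$. The total intensity is $O(nu)$, so (F3) gives \eqref{eq:var}.

\paragraph{Step 3: a decision problem.}
For $t\in\mathbb R$, the task is to output a list of at most $2^Ne^{-t}$ sign vectors that contains $w$. The list $\{w':2^N\Prob(w'\mid\Pi)\ge e^t\}$ is short enough, and it succeeds with probability $\Prob(Y\ge t)$. Conversely, every list succeeds with probability at most $\Prob(Y\ge t-y)+e^{-y}$, for any $y>0$. Indeed, vectors with posterior probability below $2^{-N}e^{t-y}$ contribute at most $e^{-y}$ in total.

Take $y=d/2$. Let $Y_1$ be the information density of $\sL_m$, and let $Y_0$ be that of $\sP_n$ plus $d/2$. Then $\E Y_1-\E Y_0=d/2$, and
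\[
\delta(\sP_n,\sL_m)\ge D-e^{-d/2}-o(1),\qquad D=\sup_t\{\Prob(Y_1\ge t)-\Prob(Y_0\ge t)\}.
\]
The expression in braces integrates over $t$ to $d/2$. By Chebyshev's inequality, the ranges $t>\E Y_1+z$ and $t<\E Y_0-z$ contribute at most $V/z$ each. Thus $d/2\le D(d/2+2z)+2V/z$. Choosing $z=8V/d$ gives
\[
D\ge\frac{d^2}{2d^2+64V}.
\]
Moreover, Chebyshev's inequality at the midpoint of the two means shows that $D\to1$ if $d^2/V\to\infty$.

In the first case of \eqref{eq:gap}, we have $d^2/V\gtrsim nu^3\asymp n^{(\rho-2)/(1+\rho)}$. This is bounded below for $\rho\ge2$ and diverges for $\rho>2$. In both cases $d\to\infty$, which proves (iii). In the second case of \eqref{eq:gap}, we have $d\to\infty$ and $d^2/V\gtrsim nu\to\infty$ for every $\rho$. This proves (iv). \qed

\subsection{Proof of Theorem~\ref{thm:noisy}(iii)}\label{app:low2}

Use the family of Appendix~\ref{app:family} with $u\asymp n^{-1/2}\log n$. Then $N=n^{\rho/2+o(1)}$. For $Q_\lambda$ we have $B_{11}=B_{22}=1+\lambda$ and $B_{12}=1-\lambda$. The task is to name two distinct sites $i,i'$ and to guess $w_iw_{i'}$.

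Since $nu^2\to\infty$, with high probability $\sP_n$ contains a double report with distinct sites. Pick one uniformly at random and guess $\xi\xi'$. This succeeds with probability $(1+\lambda)/2-o(1)$.

In $\sL_m$, the probability that some site has more than $r$ reports is at most
\[
N(mu/N)^{r+1}\le n^{\{\rho-(r+1)(1+\rho-2\tau)\}/2+o(1)},
\]
which tends to zero by the definition of $r$.

The signs $w_i$ are independent under the posterior. Each report at site $i$ multiplies the posterior odds of $w_i$ by $(1+\lambda)/(1-\lambda)$ or by its inverse. With at most $r$ reports, the posterior mean of $w_i$ is therefore at most $\tanh(r\operatorname{artanh}\lambda)\le r\lambda$ in absolute value. Every rule thus succeeds with probability at most $(1+r^2\lambda^2)/2+o(1)$. The difference between the two success probabilities is a lower bound for $\delta(\sL_m,\sP_n)$. \qed

\end{document}
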